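# Submanifold density estimation when most of the data are outliers

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel density estimation on an unknown $n$-dimensional submanifold of $\mathbb R^N$ converges at the $n$-dimensional rate, provided that the sample lies on the submanifold. We remove this proviso. Among $m$ observations, we let an expected number $\lambda$ come from the submanifold and the rest from an unknown distribution of dimension at least $n+\gamma$. For a submanifold of smoothness $k>2$ and a density of smoothness $\beta<k-1$, a filtered kernel estimator has mean squared error
$$O\left(\lambda^{-2\beta/(2\beta+n)}+\lambda^{-2}m^{2n/(n+k\gamma)}\right).$$
For integer $\gamma$ we prove that this expression, capped at one, is the minimax rate for every $\lambda$, with no logarithmic gap. On a smooth submanifold, the rate for clean data holds as soon as $\lambda\ge m^\epsilon$, for any $\epsilon>0$.

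## 1 Introduction: Density estimation and data off the manifold

From $m$ observations in $\mathbb R^N$, kernel density estimation (KDE) recovers a twice differentiable density with mean squared error (MSE) of order $m^{-4/(N+4)}$, which is very slow for large $N$. Ozakin and Gray [17] showed that low intrinsic dimension repairs this. If $q_1,\dots,q_m$ are drawn from a twice differentiable density $f$ on an unknown smooth $n$-dimensional submanifold $M$, then
$$\frac1{mh^n}\sum_{j=1}^mK\left(\frac{\|q_j-p\|}{h}\right)\tag{1}$$
estimates $f(p)$ with MSE $O(h^4+1/(mh^n))$. The best bandwidth gives $O(m^{-4/(n+4)})$. They also point out that real data are unlikely to live on a smooth manifold.

**Outliers.** We suppose that only part of the data does. The sample is drawn from
$$P=\alpha fV+(1-\alpha)Q,\tag{2}$$
where $V$ is the volume measure of $M$ and $Q$ is an unknown background distribution. Observations from the first component are *inliers*, the others are *outliers*, and the labels are hidden. The proportion $\alpha$ may tend to zero as $m$ grows. Even for $\alpha=1/2$, the estimator (1) can lose its rate (Section 5).

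**Previous work.** For $\alpha=1$, Berenfeld and Hoffmann [8] proved that the minimax MSE for $\beta$-Hölder densities on sufficiently regular manifolds has order $m^{-2\beta/(2\beta+n)}$. They use (1) with higher-order kernels, and also adapt to $\beta$ and $n$. Other extensions concern boundaries [10], Wasserstein loss [12] and general kernel smoothing [5]. Liu and Gao [16] treat contaminated density estimation without a manifold. Model (2) with uniform $Q$ has been studied for the estimation of $M$ [14, 1] and of its cluster tree [7].

The closest work in method is on "connecting the dots", by Arias-Castro, Donoho, Huo and Tovey [3, 2] and Arias-Castro, Efros and Levi [4]. They show that the largest number of $m$ uniform points on a $k$-smooth graph of codimension $\gamma$ has order $m^{n/(n+k\gamma)}$. They use this maximum to detect a manifold in uniform clutter, and [2] states that the resulting threshold is optimal for planar curves. Our filter is built from their statistic, and Lemma 4.2 is a localized form of their upper bound.

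**This paper.** We extend the theorem of [17] to model (2), for every $\alpha$ and with no smoothness or knowledge of $Q$. We also show that the resulting rate cannot be improved when the background has integer dimension. To our knowledge, this minimax rate has not been determined before.

Most of the work is in the lower bound. In small codimension, a uniform background cannot hide the required number of inliers. We therefore let the background depend on the manifold, and control the resulting cancellation through a moment bound for random oscillatory integrals.

## 2 The estimator and its convergence rate

**Motivation.** All inliers near $p$ lie on one smooth surface, whereas no smooth surface passes through many outliers. So we find the surface that contains the most observations, and apply KDE to those observations. This surface may differ from $M$. However, it must gain at least one outlier for each inlier that it misses, so both kinds of mistake are rare.

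**Statement of the theorems.** Fix $p\in\mathbb R^N$ and parameters
$$k>2,\qquad 0<\beta<k-1,\qquad 0<\gamma\le N-n,\qquad L,A>0,\qquad 0<r_0\le1 .$$
Positive constants $c,C$ may depend on these, on $n,N$, and on fixed functions such as the kernel. They never depend on $m$, $\alpha$ or $h$.

For a vector-valued function $g$ on a cube in $\mathbb R^n$, or on all of $\mathbb R^n$, let
$$\|g\|_k=\operatorname{Lip}(g)+\sup_{u,\,v\ne0}\|v\|^{-k}\,\|\Delta_v^{\lfloor k\rfloor+1}g(u)\|.$$
Here $\Delta_vg(u)=g(u+v)-g(u)$, and all arguments must lie in the domain. On a cube, for functions vanishing at its center, this is a norm of the Hölder–Zygmund space $B^k_{\infty\infty}$. It is equivalent to the $C^k$ Hölder norm for noninteger $k$, and it controls the $C^{k'}$ norm for every $k'<k$ [11, 13].

An *$r$-sheet* is the image of a map
$$\Phi(u)=p+O(u,g(u)),\qquad u\in[-r,r]^n,$$
where $O$ is an orthogonal matrix, $g$ takes values in $\mathbb R^{N-n}$, $g(0)=0$ and $\|g\|_k\le L$. Our assumptions are as follows.

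- **(M)** Inside the ball $B(p,r_0)$, the submanifold $M$ coincides with an $r_0$-sheet, parametrized by $\Phi$.
- **(F)** The function $f$ is a probability density on $M$. Some polynomial $\Pi$ of degree less than $\beta$, with coefficients bounded by $A$, satisfies $|f(\Phi(u))-\Pi(u)|\le A\|u\|^\beta$ whenever $\Phi(u)\in B(p,r_0)$.
- **(Q)** $Q(B(x,r))\le Ar^{n+\gamma}$ for all $x$ and all $r>0$.

For a suitable $A$, any bounded density on $\mathbb R^N$ satisfies (Q) with $\gamma=N-n$. So does a bounded density on a compact submanifold of dimension $n+\gamma$.

Let $K:[0,\infty)\to\mathbb R$ be Lipschitz and vanish on $[1,\infty)$. Assume that $\int_{\mathbb R^n}K(\|z\|)dz=1$, and that $\int_{\mathbb R^n}\|z\|^{2j}K(\|z\|)dz=0$ for all integers $j$ with $0<2j<\beta$.

Let $\hat S$ be a largest set of indices $j$ whose points $q_j$ lie in $B(p,h)$ and on a common $h$-sheet. Ties are broken in a fixed order. The family of sheets is compact, so $\hat S$ is measurable. Put
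$$\lambda=\alpha m,\qquad \lambda_*=m^{n/(n+k\gamma)},\qquad
\hat f_m(p)=\frac1{\lambda h^n}\sum_{j\in\hat S}K\left(\frac{\|q_j-p\|}{h}\right).\tag{3}$$
We treat $\alpha$ as given, since data near $p$ determine only the product $\alpha f$. For a given bandwidth, the estimator $\alpha\hat f_m(p)$ of this product does not involve $\alpha$.

**Theorem 2.1.** *Let $q_1,\dots,q_m$ be independent draws from (2), with $m\ge2$ and $0<\alpha\le1$, and assume (M), (F) and (Q). For $0<h\le r_0$,*
$$\operatorname{MSE}[\hat f_m(p)]\le C\left[h^{2\beta}+\frac1{\lambda h^n}+\Big(\frac{\lambda_*}{\lambda}\Big)^2+\Big(\frac{\log m}{\lambda h^n}\Big)^2\right].\tag{4}$$
*For $h=r_0\min\{1,\lambda^{-1/(2\beta+n)}\}$, the MSE is at most $C\mathcal R$, where*
$$\mathcal R=\lambda^{-2\beta/(2\beta+n)}+(\lambda_*/\lambda)^2 .$$

**Theorem 2.2.** *Let $\gamma$ be an integer, and let $A$ be sufficiently large in terms of $n,N,k,\beta$. For all $m\ge2$ and $0<\alpha\le1$,*
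$$\inf_{\tilde f}\ \sup_{M,f,Q}\ \mathrm E\big[(\tilde f-f(p))^2\big]\ge c\min\{1,\mathcal R\}.$$
*The infimum is over all estimators, and the supremum is over all triples satisfying (M), (F) and (Q).*

Since $0\le f(p)\le A$, the minimax risk in Theorem 2.2 has exactly the order $\min\{1,\mathcal R\}$.

**Corollary 2.3.** *Let $M$ be a smooth embedded submanifold, let $f$ be twice differentiable near $p\in M$, and let $Q$ satisfy (Q) for some $\gamma>0$. Suppose $\lambda\ge m^\epsilon$ for some $\epsilon>0$. With $L=1$, a sufficiently large fixed $k$, and $h$ proportional to $\lambda^{-1/(n+4)}$,*
$$\operatorname{MSE}[\hat f_m(p)]=O\big(\lambda^{-4/(n+4)}\big).$$

*Proof.* Write $M$ near $p$ as the graph of $g$ over its tangent space. The norm $\|g\|_k$ on $[-r,r]^n$ tends to zero with $r$, so (M) holds for some $r_0$. Condition (F) holds with $\beta=2$, after adjusting $r_0$ and $A$. Choose $k>3$ with $n/(n+k\gamma)\le\epsilon(n+2)/(n+4)$. Then $\lambda_*/\lambda\le\lambda^{-2/(n+4)}$, and (4) gives the claim. $\square$

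When $\alpha=1$, the filter keeps every observation in $B(p,h)$, so (3) equals (1). The kernels of [17] are admissible for $\beta=2$, and we recover their result.

## 3 Preliminary results

This section shows that a random manifold carrying $c\lambda_*$ observations can be hidden in a bounded background. Throughout, $\gamma$ is an integer, we work in $\mathbb R^n\times\mathbb R^\gamma$, and $|\cdot|$ denotes the maximum norm on $\mathbb R^n$. Let $U=[-\frac12,\frac12]^n$, and let $Q_0$ be uniform on $U\times[-\frac12,\frac12]^\gamma$.

Choose a smooth $\chi\ge0$ supported in $[-2,2]^n$ such that
$$\sum_{z\in\mathbb Z^n}\chi(u-z)=1,\qquad\sum_{z\in\mathbb Z^n}z\,\chi(u-z)=u.\tag{5}$$
For example, convolve the tensor-product hat function with an even mollifier. Write $Z_j(u)=\{z:\chi(2^ju-z)\ne0\}$. The sets $Z_j(u)$ and $Z_j(u')$ are disjoint when $|u-u'|>4\cdot2^{-j}$.

Let $\omega_{jz}\in\mathbb R^\gamma$ be random vectors whose coordinates are all independent, with a common smooth density supported in $[-1,1]$. Let $\zeta$ be a smooth cutoff, equal to one on $U$ and supported in $2U$. Define
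$$G(u)=\sum_{j\ge0}2^{-jk}\sum_z\omega_{jz}\,\chi(2^ju-z),\qquad g=\varepsilon\,\zeta\cdot(G-G(0)).$$
Applying $\Delta_v^{\lfloor k\rfloor+1}$ to the $j$th term gives at most $C2^{-jk}\min\{1,2^j|v|\}^{\lfloor k\rfloor+1}$. These bounds sum to at most $C|v|^k$. Thus we can fix $\varepsilon\in(0,1]$ so small that every realization satisfies
$$\|g\|_k\le L,\qquad\sup\|g\|\le\tfrac14,\qquad 1\le v_g\le2,$$
where $v_g=\det(I+\nabla g^{\mathsf T}\nabla g)^{1/2}$ is the volume density of the graph.

Fix a smooth probability density $\psi$ supported in $U$. Let $\mu_g$ be the law of $(u,g(u))$ when $u$ has density $\psi$. For small $t>0$, we define a signed measure $\sigma_g$ of total mass one.

- If $k\gamma\ge n$, let $\sigma_g=Q_0$.
- If $k\gamma<n$, fix a bounded function $\kappa$ supported in the unit ball of $\mathbb R^\gamma$, with integral one and vanishing moments of degrees $1,\dots,n-1$. Let $\sigma_g$ have density
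$$\psi(u)\,w^{-\gamma}\kappa\Big(\frac{y-g(u)}w\Big),\qquad w^\gamma=4\|\psi\|_\infty\|\kappa\|_\infty\,t.$$

In both cases $t|\sigma_g|\le Q_0/4$ once $t$ is below a fixed constant. Then
$$P_g=Q_0+t(\mu_g-\sigma_g)$$
is a probability measure.

**Theorem 3.1.** *There is $c_0>0$ such that, for $0<t\le c_0\lambda_*/m$, the mixture $\mathrm E[P_g^{\otimes m}]$ is within $L^1$ distance $1/4$ of $Q_0^{\otimes m}$.*

We first prove three lemmas, in which constants do not depend on $J$. The first is a form of local nondeterminism, an idea due to Berman [9]. It keeps track of the two nearest points, which is what avoids a logarithmic loss.

Put $u_{-1}=(1,\dots,1)$ and $u_0=0$. For distinct nonzero $u_1,\dots,u_J\in U$, let $d_i\le D_i$ be the two smallest of the distances $|u_i-u_l|$, $-1\le l<i$. Note that $D_i\le3/2$.

**Lemma 3.1.** *The vector $(g(u_1),\dots,g(u_J))$ has a density $\rho_u$, and*
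$$\|\rho_u\|_\infty\le C^J\prod_{i=1}^J\big(d_iD_i^{k-1}\big)^{-\gamma}.$$

*Proof.* The $\gamma$ coordinates of $g$ are independent, so it suffices to treat one. Let $\mathbf x(u)=(2^{-jk}\chi(2^ju-z))_{j,z}$. Fix $i$, and choose $j\ge0$ with $8\cdot2^{-j}<D_i\le16\cdot2^{-j}$. We construct a vector $\mathbf b$, supported on level $j$, such that
$$\|\mathbf b\|\le C,\qquad\mathbf b\cdot\mathbf x(u_l)=0\quad(l<i),\qquad|\mathbf b\cdot\mathbf x(u_i)|\ge c\,d_iD_i^{k-1}.\tag{6}$$

If $d_i>4\cdot2^{-j}$, let $\mathbf b$ be the indicator of $Z_j(u_i)$. It is orthogonal to the earlier vectors, and (5) gives $\mathbf b\cdot\mathbf x(u_i)=2^{-jk}$.

Otherwise, let $u_*$ be the nearest earlier point, and choose a coordinate in which $u_i-u_*$ has absolute value $d_i$. Let $b_z$ be that coordinate of $z-2^ju_*$ for $z\in Z_j(u_i)\cup Z_j(u_*)$, and zero elsewhere. By (5), $\mathbf b\cdot\mathbf x(u_*)=0$ and $|\mathbf b\cdot\mathbf x(u_i)|=2^{-j(k-1)}d_i$. Every other earlier point is farther than $4\cdot2^{-j}$ from both $u_i$ and $u_*$. This proves (6).

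Let $X$ be the matrix with rows $\mathbf x(u_i)-\mathbf x(0)$, truncated after the largest level used. It has finitely many nonzero columns. By (6), row $i$ is at distance at least $cd_iD_i^{k-1}$ from the span of the earlier rows. Hence
$$\det(XX^{\mathsf T})^{1/2}\ge c^J\prod_id_iD_i^{k-1}.$$

A theorem of Rudelson and Vershynin [18] states that if a random vector has independent coordinates with densities bounded by $a$, then its orthogonal projection onto any $J$-dimensional subspace has density at most $(Ca)^J$, with $C$ absolute. So $X\omega$ has density at most $C^J\det(XX^{\mathsf T})^{-1/2}$. Adding the independent higher levels cannot increase this bound, and the factor $\varepsilon$ only changes $C$. $\square$

**Lemma 3.2.** *For each $0<b<n$, there is $C=C(n,b)$ such that*
$$\int_{U^J}\prod_{i=1}^Jd_i^{-b}D_i^{b-n}\,du\le C^JJ!.$$

*Proof.* Let $d_i(y)\le D_i(y)$ be the two smallest distances from $y$ to $u_{-1},\dots,u_{i-1}$, and put
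$$H_i=i+\int_UD_i(y)^{-n}dy.$$
This quantity increases with $i$ and depends only on the points before $u_i$. Also $H_1\le C$, because $D_1(y)\ge1/2$.

Put $a=(b+n)/2$. We first claim that
$$\int_Ud_i(y)^{-a}D_i(y)^{a-n}dy\le CH_i.\tag{7}$$
Where $d_i(y)\ge D_i(y)/4$, the integrand is at most $4^aD_i(y)^{-n}$. Elsewhere, let $u_l$ be the point nearest to $y$, and let $r_l$ be the distance from $u_l$ to the rest of $\{u_{-1},\dots,u_{i-1}\}$. Then $|D_i(y)-r_l|\le d_i(y)<D_i(y)/4$. So $D_i(y)\ge4r_l/5$ and $|y-u_l|\le r_l$. Each of the $i+1$ points therefore contributes at most
$$Cr_l^{a-n}\int_{|x|\le r_l}|x|^{-a}dx\le C,$$
which proves (7).

Next we claim that
$$H_{i+1}-H_i\le C\big(1+\log(D_i/d_i)\big).\tag{8}$$
Write $x=|y-u_i|$, so that $D_i(y)\le x+D_i$. If $D_{i+1}(y)<D_i(y)$, then $u_i$ and some earlier point both lie within $D_{i+1}(y)$ of $y$. In that case $D_{i+1}(y)\ge\max\{x,d_i/2\}$. Hence, for every $y$,
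$$D_{i+1}(y)^{-n}-D_i(y)^{-n}\le\max\{x,d_i/2\}^{-n}-(x+D_i)^{-n}.$$
The integral over $x\le D_i$ is at most $C(1+\log(D_i/d_i))$. For $x>D_i$ the right side is at most $nD_ix^{-n-1}$, whose integral over that region is a constant. This proves (8).

It follows that $H_J\le C_1\big(J+\sum_i\log(D_i/d_i)\big)$. With $\delta=(a-b)/C_1$,
$$\prod_iH_i\le H_J^J\le J!\,\delta^{-J}\exp(\delta H_J)\le C^JJ!\prod_i(D_i/d_i)^{a-b}.$$
The integrand of the lemma is thus at most $C^JJ!\prod_i\big(d_i^{-a}D_i^{a-n}/H_i\big)$. Integrate $u_J,u_{J-1},\dots,u_1$ in turn, using (7) each time. $\square$

The third lemma handles small codimension. Bounding the Fourier transform of a random image measure through its moments is a method of Kahane [15]. Here we need the moments to grow only linearly in their order.

**Lemma 3.3.** *Let $g'$ be an independent copy of $g$, and for $\xi\in\mathbb R^\gamma\setminus\{0\}$ let*
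$$I(\xi)=\int_U\psi(u)^2\exp\big(\mathrm i\,\xi\cdot(g(u)-g'(u))\big)du.$$
*Then $(\mathrm E|I(\xi)|^J)^{1/J}\le CJ\|\xi\|^{-n/k}$ for every integer $J\ge1$.*

*Proof.* We may assume that $J$ is even. Since $I$ is bounded, we may also assume $\|\xi\|\ge1$. Let $T\ge0$ be the integer with $2^{kT}\le\|\xi\|<2^{k(T+1)}$.

The characteristic function of $\omega_{jz}$ satisfies $|\mathrm E\exp(\mathrm i\,\eta\cdot\omega_{jz})|^2\le(1+c\|\eta\|^2)^{-n}$. Indeed, the covariance is nondegenerate, the modulus is below one away from zero, and it decays faster than any power.

Expand $|I|^J=I^{J/2}\bar I^{J/2}$. The terms $G(0)$ cancel, and independence gives
$$\mathrm E|I(\xi)|^J\le C^J\int_{U^J}\prod_{j\le T}\prod_z\big(1+c\,4^{k(T-j)}a_{jz}^2\big)^{-n}du,\qquad a_{jz}=\sum_{i=1}^J(-1)^i\chi(2^ju_i-z).\tag{9}$$

*Step 1: clusters.* Divide $U$ into cubes of side $2^{-T}$, and fix the centers $y_1,\dots,y_J$ of the cubes containing $u_1,\dots,u_J$. For $0\le j\le T$, link $i$ and $l$ at level $j$ if $|y_i-y_l|\le5\cdot2^{-j}$. Call the connected components *$j$-clusters*, and let $\nu_j$ be their number. These partitions refine as $j$ increases, and $\nu_0=1$. Put $W=\sum_{j<T}\nu_j$.

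Take a spanning forest of the level-$T$ links, extend it to a spanning forest at level $T-1$, and continue down to level $0$. The result is a tree on $\{1,\dots,J\}$. Label each edge $e$ with the level $j(e)$ at which it was added. Exactly $\nu_j-1$ edges have label below $j$, so
$$T+\sum_e(T-j(e))=\sum_{j=1}^T\nu_j\le W+J.\tag{10}$$

For a $j$-cluster $S$, put $R_{j,S}=1+\sum_{e\subset S}2^{j-j(e)}$. The edges inside $S$ span it and have labels at least $j$. Hence $\{y_i:i\in S\}$ has diameter at most $5R_{j,S}2^{-j}$. Summing a geometric series for each edge gives
$$\sum_{j\le T}\sum_SR_{j,S}\le W+3J.\tag{11}$$

*Step 2: one constraint for each cluster.* For fixed $j$, the sets $Z_{j,S}=\bigcup_{l\in S}Z_j(u_l)$ are disjoint. Thus (5) gives, for any $i\in S$,
$$\sum_{z\in Z_{j,S}}(z-2^jy_i)\,a_{jz}=2^j\sum_{l\in S}(-1)^l(u_l-y_i).$$
Every $z$ in this sum lies within $CR_{j,S}$ of $2^jy_i$. By the Cauchy–Schwarz inequality,
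$$\sum_{z\in Z_{j,S}}a_{jz}^2\ge c\,4^jR_{j,S}^{-n-2}\Big|\sum_{l\in S}(-1)^l(u_l-y_i)\Big|^2.\tag{12}$$

Call $i$ a *leader* if it is the least element of its $T$-cluster. For a leader, let $j_i$ be the smallest level at which $i$ is the least element of its cluster, and let $S_i$ be that cluster. Write
$$R_i=R_{j_i,S_i},\qquad Y_i=\sum_{l\in S_i}(-1)^l(u_l-y_i).$$
The pairs $(j_i,S_i)$ are distinct. Exactly $\nu_j$ leaders have $j_i\le j$, so $\sum_i(T-j_i)=W$. By (12) and the inequality $\prod(1+x_z)\ge1+\sum x_z$ for $x_z\ge0$, the integrand in (9) is at most
$$\prod_{i\text{ leader}}\Big(1+c\,4^{k(T-j_i)+j_i}R_i^{-n-2}|Y_i|^2\Big)^{-n}.$$

*Step 3: integration within the cubes.* Each $Y_i$ equals $\pm u_i$ plus a function of variables with larger indices. Integrate in the order $u_1,u_2,\dots,u_J$. A nonleader contributes the cube volume $2^{-nT}$. For a leader, extending the integral to $\mathbb R^n$ gives at most
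$$CR_i^{n(n+2)/2}\,2^{-nT}\,2^{-n(k-1)(T-j_i)}.$$
Put $\delta=n(k-2)/2>0$, and note that $R^{n(n+2)/2}\le C2^{\delta R}$. By (11) and then (10), the integral over the chosen cubes is at most
$$C^J2^{-nTJ}\,2^{-(n+\delta)W}\le C^J2^{-nTJ}\,2^{-nT}\prod_e2^{-(n+\delta)(T-j(e))}.$$

*Step 4: summation over the cubes.* A tree with given labels is compatible with at most $2^{nT}\prod_e(11\cdot2^{T-j(e)})^n$ choices of $y_1,\dots,y_J$. After multiplying by this number, each edge retains a factor $2^{-\delta(T-j(e))}$, whose sum over the label is bounded. There are $J^{J-2}$ trees. Hence $\mathrm E|I(\xi)|^J\le(CJ2^{-nT})^J$, as required. $\square$

**Proof of Theorem 3.1.** By Lemma 3.1, the measure $\mathrm E[\mu_g^{\otimes J}]$ has density
$$\pi_J(u,y)=\rho_u(y)\prod_i\psi(u_i).$$
The signed measure $\mathrm E[(\mu_g-\sigma_g)^{\otimes J}]$ then has density $F_J=\prod_i(\mathrm{Id}-\mathcal A_i)\pi_J$. When $k\gamma\ge n$, the operator $\mathcal A_i$ averages the $i$th variable under $Q_0$. When $k\gamma<n$, it convolves in $y_i$ with $w^{-\gamma}\kappa(\cdot/w)$. In either case $F_J$ integrates to zero in each of its $J$ variables.

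The density of $\mathrm E[P_g^{\otimes m}]$ with respect to $Q_0^{\otimes m}$ is $1+\sum_{J=1}^m\Lambda_J$, where
$$\Lambda_J=t^J\sum_{i_1<\dots<i_J}F_J(q_{i_1},\dots,q_{i_J}).$$
The von Bahr–Esseen inequality [6] states that martingale differences $X_i$ satisfy $\mathrm E|\sum X_i|^r\le2\sum\mathrm E|X_i|^r$ for $1\le r\le2$. Apply it under $Q_0^{\otimes m}$, grouping the terms by $i_J$. Then condition on $q_{i_J}$ and repeat. This gives
$$\|\Lambda_J\|_r^r\le\frac{(2mt^r)^J}{J!}\|F_J\|_r^r.\tag{13}$$

Suppose first that $k\gamma\ge n$, and take $r=1+n/(k\gamma)$. We have $\|F_J\|_r\le2^J\|\pi_J\|_r$ and $\int\rho_u^r\le\|\rho_u\|_\infty^{r-1}$. Lemmas 3.1 and 3.2, with $b=n/k$, give
$$\|F_J\|_r^r\le C^J\int_{U^J}\prod_i(d_iD_i^{k-1})^{-n/k}du\le C^JJ!.$$

Suppose next that $k\gamma<n$, and take $r=2$. Observe that
$$\int_{U^J}|\hat\rho_u(\xi_1,\dots,\xi_J)|^2\prod_i\psi(u_i)^2\,du=\mathrm E\prod_iI(\xi_i).$$
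Plancherel's theorem in $y$, Hölder's inequality and Lemma 3.3 therefore give
$$\|F_J\|_2^2\le\Big(CJ\int_{\mathbb R^\gamma}|1-\hat\kappa(w\xi)|^2\|\xi\|^{-n/k}d\xi\Big)^J.$$
The moment conditions imply $|1-\hat\kappa(\xi)|\le C\min\{1,\|\xi\|^n\}$. Since $n/k>\gamma$, the integral converges, and by scaling it equals $Cw^{n/k-\gamma}$. Thus $\|F_J\|_2^2\le J!\,(Ct^{n/(k\gamma)-1})^J$.

In both cases, (13) yields
$$\|\Lambda_J\|_1\le\|\Lambda_J\|_r\le\big(Cm\,t^{1+n/(k\gamma)}\big)^{J/r}.$$
Finally, $m(\lambda_*/m)^{1+n/(k\gamma)}=1$. So the sum over $J\ge1$ is at most $1/4$ if $c_0$ is small. $\square$

## 4 Bias, variance and mean squared error

We return to the setting of Theorem 2.1. Let $S_*$ index the inliers in $B(p,h)$, and let $f_m^*(p)$ be (3) with $S_*$ in place of $\hat S$. Its analysis follows [17, 8], and we include it to cover our assumptions.

**Lemma 4.1.** *We have $|\operatorname{Bias}[f^*_m(p)]|\le Ch^\beta$ and $\operatorname{Var}[f_m^*(p)]\le C/(\lambda h^n)$.*

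*Proof.* An observation is an inlier in $B(p,h)$ with probability at most $C\alpha h^n$. This gives the variance bound. It also bounds the mean, so for the bias we may assume that $h$ is small.

With $g$ as in (M),
$$\mathrm Ef_m^*(p)=h^{-n}\int K\left(\frac{\|(u,g(u))\|}{h}\right)f(\Phi(u))\,v_g(u)\,du,$$
and only $\|u\|\le h$ contributes. Since $\beta+1<k$, there are polynomials $g_0$ and $\varphi$, of bounded degree and with bounded coefficients, such that
$$g=g_0+O(\|u\|^{\beta+1}),\qquad(f\circ\Phi)\,v_g=\varphi+O(\|u\|^\beta).$$
Replace $(f\circ\Phi)v_g$ by $\varphi$, and then $g$ by $g_0$. As $K$ is Lipschitz, the total error is $O(h^\beta)$.

For a unit vector $\theta$, consider $\tau\mapsto\tau(1+\|g_0(\tau\theta)/\tau\|^2)^{1/2}$. This map is smooth, and its derivative at zero is at least one. Near zero it has an inverse $\tau(r,\theta)$ with uniformly bounded derivatives. In polar coordinates the integral becomes
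$$h^{-n}\int_0^hK(r/h)\,r^{n-1}\Theta(r)\,dr,\qquad\Theta(r)=\int_{S^{n-1}}\varphi(\tau\theta)\,(\tau/r)^{n-1}\,\partial_r\tau\,d\theta.$$
The function $\Theta$ is smooth. It is even because $\tau(-r,-\theta)=-\tau(r,\theta)$. The polar formula for the volume of an ellipsoid gives
$$\Theta(0)=f(p)\,v_g(0)\int_{S^{n-1}}(1+\|\nabla g(0)\theta\|^2)^{-n/2}d\theta=f(p)\,|S^{n-1}|.$$
Taylor expansion of $\Theta$ and the moment conditions on $K$ finish the proof. $\square$

**Lemma 4.2.** *Let $\Gamma$ be the largest number of outliers in $B(p,h)$ that lie on one $h$-sheet. Then $\mathrm E\Gamma^2\le C(\lambda_*h^n+\log m)^2$.*

*Proof.* Put $x=\lambda_*h^n+\log m$ and $w=m^{-k/(n+k\gamma)}$, so that $mw^\gamma=w^{-n/k}=\lambda_*$. We find at most $\exp(Cx)$ sets, each of $Q$-measure at most $Ch^nw^\gamma$, such that the part of any $h$-sheet in $B(p,h)$ lies in one of them. If $h\le w$, the ball itself suffices.

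Let $h>w$. By Whitney's inequality [11], the function defining an $h$-sheet is within $Ch^k$ of a polynomial of degree at most $k$. So
$$g(hv)=g_0(v)+h^kg_1(v),\qquad v\in[-1,1]^n,$$
where $g_0$ is a polynomial with bounded coefficients and $g_1$ lies in a fixed ball of $B^k_{\infty\infty}$. For every $\delta>0$, such a ball has a uniform $\delta$-net with at most $\exp(C\delta^{-n/k})$ elements [13].

Take $\delta=w/h^k$, and discretize $g_0$ and the matrix $O$ to precision $w$. We obtain at most $\exp(Cx)$ sheets such that each $h$-sheet lies in the $Cw$-neighborhood of one of them. Each neighborhood is covered by $C(h/w)^n$ balls of radius $Cw$, so (Q) gives the required bound on its measure.

The number of outliers in each set is binomial with mean at most $Cx$. Summing exponential moments over the sets gives $\mathrm E\exp(\Gamma)\le\exp(Cx)$. Hence $\Pr(\Gamma>Cx+y)\le\exp(-y)$ for $y\ge0$, and the lemma follows. $\square$

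**Proof of Theorem 2.1.** The points indexed by $S_*$ lie on an $h$-sheet, so $|\hat S|\ge|S_*|$. The points indexed by $\hat S\setminus S_*$ are outliers on one sheet. Therefore
$$|S_*\setminus\hat S|\le|\hat S\setminus S_*|\le\Gamma,\qquad|\hat f_m(p)-f_m^*(p)|\le\frac{2\|K\|_\infty\Gamma}{\lambda h^n}.$$
Lemmas 4.1 and 4.2 now give (4).

For the stated bandwidth, the first three terms of (4) are at most $C\mathcal R$. If $\lambda^{\beta/(2\beta+n)}\ge\log m$, the fourth is at most $C\lambda^{-2\beta/(2\beta+n)}$. Otherwise $h^{-n}\log m\le C(\log m)^{1+n/\beta}\le C\lambda_*$, and the fourth term is at most $C(\lambda_*/\lambda)^2$. $\square$

**Proof of Theorem 2.2.** We use Le Cam's method [19] for each term of $\mathcal R$. Take $p=0$ and regard $\mathbb R^n\times\mathbb R^\gamma$ as a subspace of $\mathbb R^N$. Fix smooth probability densities $\psi_0,\psi_1$ supported in $U$, with $\psi_0(0)=1$ and $\psi_1(0)=4$.

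*The first term.* Let $M=\mathbb R^n\times\{0\}$, $Q=Q_0$ and $h=\min\{1,\lambda^{-1/(2\beta+n)}\}$. Let $\phi$ be smooth, with integral zero and $\phi(0)=1$, and supported in a ball about zero on which $\psi_0\ge1/2$. For small $c$, the densities $\psi_0$ and $\psi_0+ch^\beta\phi(\cdot/h)$ satisfy (F). The Kullback–Leibler divergence between the two sample laws is at most $Cc^2\lambda h^{2\beta+n}\le Cc^2$. The minimax risk is therefore at least a constant times $h^{2\beta}$.

*The second term.* If $\alpha>1/2$, then
$$\lambda_*/\lambda\le2m^{-k/(n+k)}\le2\lambda^{-\beta/(2\beta+n)},$$
and the first bound suffices. So let $\alpha\le1/2$. Take $c_0\le1$ such that Theorem 3.1 holds for both $\psi_0$ and $\psi_1$, and put
$$\eta=\tfrac12c_0\min\{1,\lambda_*/\lambda\},\qquad b=1-\alpha+\alpha\eta\in[\tfrac12,1],\qquad t=\alpha\eta/b\le c_0\lambda_*/m.$$

Fix a smooth, compactly supported probability density $\psi_*$ on $\mathbb R^n\setminus2U$, and let $\mu_*$ be the corresponding measure on $\mathbb R^n\times\{0\}$. For $\psi\in\{\psi_0,\psi_1\}$ and the random $g$ of Section 3, define
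$$M=\operatorname{graph}(g),\qquad f(u,g(u))=\eta\,\frac{\psi(u)}{v_g(u)}+(1-\eta)\psi_*(u),\qquad Q=\frac b{1-\alpha}(Q_0-t\sigma_g).$$

Every realization is admissible:

- Condition (M) holds by the choice of $\varepsilon$.
- Since $g=0$ outside $2U$, we have $fV=\eta\mu_g+(1-\eta)\mu_*$. Since $\beta<k-1$, the function $\psi/v_g$ has bounded $C^\beta$ norm. This gives (F).
- The measure $Q$ is nonnegative, has mass $(b-\alpha\eta)/(1-\alpha)=1$, and is at most $3Q_0$. This gives (Q).

The law (2) is now $bP_g+(1-b)\mu_*$. A sample from it is obtained by replacing each point of a $P_g$-sample, independently with probability $1-b$, by a draw from $\mu_*$. This operation depends on neither $g$ nor $\psi$, and it cannot increase $L^1$ distance. By Theorem 3.1, the sample laws for $\psi_0$ and $\psi_1$, averaged over $g$, are within $L^1$ distance $1/2$ of each other.

On the other hand, $f(p)\le\eta$ under $\psi_0$ and $f(p)\ge2\eta$ under $\psi_1$. Under one of the two mixtures, any estimator therefore errs by at least $\eta/2$ with probability at least $3/8$. Its maximal MSE is at least $3\eta^2/32$. Together with the first bound, this proves the theorem. $\square$

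## 5 Examples and discussion

The filter is needed. Let $M$ be a plane, $f=1$ near $p$, $Q=Q_0$, $K\ge0$ and $\alpha\le1/2$. For small $h$, the estimator (1), divided by $\alpha$, has bias at least $ch^\gamma/\alpha$ and variance at least $c/(\lambda h^n)$. Signed kernels have the same worst case, because the background can be moved away from the region where the kernel is negative.

Thus for $\alpha=1/2$ and $\gamma=1$, the worst-case MSE of unfiltered KDE is at least of order $m^{-2/(n+2)}$, while (3) attains $m^{-2\beta/(2\beta+n)}$. For vanishing $\alpha$, unfiltered KDE needs $\lambda\gg m^{n/(n+\gamma)}$ merely to be consistent.

As an example, take a surface in $\mathbb R^3$ with $k=4$, $\beta=2$ and a bounded background density. Then $\lambda_*=m^{1/3}$, and the theorems give three regimes.

| Expected number of inliers | Order of the minimax MSE |
|---|---|
| $\lambda\le m^{1/3}$ | $1$ |
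| $m^{1/3}\le\lambda\le m^{1/2}$ | $m^{2/3}\lambda^{-2}$ |
| $m^{1/2}\le\lambda\le m$ | $\lambda^{-2/3}$, as for clean data |

For $m^{1/2}\le\lambda\le m^{2/3}$, the filtered estimator has the rate for clean data although the unfiltered one is inconsistent.

## 6 Conclusion and future work

Density estimation at the intrinsic rate remains possible when almost all observations lie off the manifold. For a background of integer dimension, the cost of the outliers is exactly of order $(\lambda_*/\lambda)^2$, and uniformly consistent estimation is possible if and only if $\lambda/\lambda_*\to\infty$.

Several questions remain. For noninteger $\gamma$ we have proved only the upper bound. Our least favorable densities have $f(p)$ of order $\min\{1,\lambda_*/\lambda\}$, so a fixed positive lower bound on $f$ may improve the rate in the middle regime. Finally, the filter is defined by a combinatorial search, and the bandwidth uses $\beta$ and $\lambda$. A computationally efficient and adaptive version would be useful in practice.
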